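# Which wide networks can compare unseen symbols?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà et al. proved that wide transformers learn template tasks on symbols absent from training, and that fully-connected networks on one-hot inputs do not. We give a criterion for general architectures. Join two input positions if they have paths to the output that meet the same weight matrices in the same order. Call a regression template task *visible* if its label is determined by its fixed tokens and by the equalities between joined positions.

Take any fixed computation graph of width $d$ built from Gaussian embeddings, Gaussian-initialized matrices with arbitrary sharing, and Lipschitz gates. With high probability, all weights of bounded norm that solve an invisible task on unseen symbols lie at Frobenius distance $\Omega(\sqrt d)$ from initialization. SGD with bounded norms and step sizes therefore needs $\Omega(d)$ steps, even with feature learning and unlimited data. Conversely, for coordinatewise gates meeting an explicit nondegeneracy condition, with a ReLU head and suitable initialization scales, every visible task is learned with samples and steps independent of $d$.

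In particular, the lower bound applies to a basic syllogism for transformers of any fixed depth with clipped attention, if they embed each premise as one patch. A linear recurrence with two generic modes and a ReLU head learns every template task.

## 1 Introduction

A reader who understands a proof can still follow it after every variable is renamed. Whether training gives neural networks this ability has long been disputed [Mar98]. Boix-Adserà, Saremi, Abbe, Bengio, Littwin and Susskind [BSA+24] made the question precise through *template tasks* and settled two cases. Wide transformers generalize to unseen symbols, and multilayer perceptrons (MLPs) on one-hot inputs do not. Which feature of the transformer is responsible? If an architecture lacks that feature, can training supply it?

The two proofs do not answer these questions. The positive result is a calculation with one particular kernel. The negative result uses a symmetry that permutes the vocabulary separately at each position, and this symmetry is lost once the positions share an embedding table.

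We attach a graph to each architecture, which can be read from its wiring. We prove that training cannot quickly learn a comparison missing from the graph, and that a nondegenerate network can use every comparison present in it.

### 1.1 Capturing an architecture with its comparison graph

A template is a string with wildcards. For example,

$$(\alpha\beta)(\beta\gamma)(\alpha\gamma)\mapsto+1,\qquad (\alpha\beta)(\delta\gamma)(\alpha\gamma)\mapsto-1. \tag{1}$$

If $(\alpha\beta)$ means "all $\alpha$ are $\beta$", the first template is a valid syllogism and the second is not. Training strings replace the wildcards by tokens. Test strings replace them by tokens that never occurred in training.

Follow a path from input position $j$ to the output, and record the weight matrices that it meets. This gives a *word*. The *comparison graph* joins two positions if they have a word in common.

| Architecture | Reason | Comparison graph |
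|---|---|---|
| MLP on concatenated shared embeddings | words from position $j$ start with $W_j$ | no edges |
| Elman network, read at the last step | positions have words of different lengths | no edges |
| Tree network with left and right matrices | the word identifies the leaf | no edges |
| Transformer on single tokens | all positions share $W_V,W_O$ | complete |
| Transformer on patches of $r$ tokens | the first matrix identifies the slot in the patch | $i\equiv j \pmod r$ |
| Diagonal linear recurrence | no matrix separates the time steps | complete |

A task is *visible* if its label can be computed from its fixed tokens and the equalities along edges. Task (1) is invisible to a transformer on patches of size two, because the decisive equality is between positions 2 and 3.

### 1.2 Main results

The computation graph is fixed throughout, and the width $d$ is also the embedding dimension.

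**(1) Training cannot quickly add an edge.** The main theorem covers all weights in a large neighborhood of the initialization at once. It makes no assumption on the optimizer or the data.

**Theorem 1.1** (Informal Theorem 3.1). *Consider an architecture with Lipschitz gates and Gaussian initialization $W^0$. With high probability, all weights of bounded norm satisfy*

$$\mathbb E\,\big(f(x)-f(x')\big)^2\lesssim\frac{\|W-W^0\|_F^2+\log d}{d}$$

*whenever $x,x'$ are instances, with unseen symbols, of templates that the comparison graph does not distinguish.*

Features can already change by a constant amount at $\|W-W^0\|_F=\Theta(1)$, so this reaches far beyond the kernel regime. On an invisible task, SGD with bounded norms and step sizes needs $\Omega(d)$ steps, and we give an example attaining this order. Without any norm assumption, gradient flow needs time $d^{\Omega(1)}$.

**(2) Every edge can be used.**

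**Theorem 1.2** (Informal Theorem 4.2). *Suppose that the gates are coordinatewise and satisfy a nondegeneracy condition at the origin. Append a ReLU head and choose suitable initialization scales. At all large widths, gradient descent on the readout learns every visible task, with numbers of steps, samples and training symbols independent of $d$.*

When the gates have nonzero slopes, nondegeneracy holds for almost every choice of scalar gains on the wires. For these networks, the two theorems determine exactly which template tasks can be learned at a cost independent of the width.

**(3) Attention is neither sufficient nor necessary.** The lower bound applies to task (1) for patch transformers of any fixed depth with clipped attention (Corollary 3.3). A linear recurrence with two generic modes and a ReLU head learns all template tasks (Example 4.5). The same graph gives an obstruction to copying unseen symbols (Corollary 3.4).

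**(4) Adding the identity repairs general architectures.** The authors of [BSA+24] proposed adding multiples of the identity to attention matrices. Replacing every matrix $W$ by $W+\lambda I$ gives every position the empty word, so the graph becomes complete. In the setting of Theorem 1.2, with nonzero slopes and generic gains, every template task then becomes learnable. This also shows that the distance $\sqrt d$ is sharp (Corollary 4.4).

### 1.3 Related literature

Earlier impossibility results for identity rules rely on exact invariances of the learner and the encoding [TS16, BLT22, BSA+24]. Ours needs no invariance of the learner. Guan and Bradic [GB26] extend the transformer-kernel analysis to logistic classification. Lazić et al. [LFGS26] study the generation of unseen tokens and a modified copying head. Alemohammad et al. [AWBB21] show that weight tying does not change the tangent kernel of a simple recurrent network on strings of equal length. This is a kernel-regime precedent for the Elman row of the table.

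MLPs on random embeddings can learn equality in experiments [GCFP23]. Tong and Pehlevan [TP25] find that, in a rich regime, they do so with few training symbols. Their criterion is the sign of the output. Our theorem bounds the size of the output gap relative to the weight norms, so the findings are compatible.

Asymptotic orthogonality of distinct words in Gaussian matrices goes back to Voiculescu [Voi91]. Gaussian descriptions of a fixed computation come from the conditioning method [Bol14, BM11]. They have been developed for general architectures [Yan19], for a fixed number of feature-learning steps [YH21], and for non-separable Lipschitz maps [BMN20]. Reeves [Ree25] gives dimension-free bounds that depend on a covariance condition number and allow $o(\log d)$ iterations. We use the same conditioning method, but we do not follow the training trajectory. The new step is a Gaussian description that is uniform over trained weights, which is what allows order $d$ steps.

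## 2 Formal definition of tasks and architectures

We use the regression tasks of [BSA+24], with substitutions that avoid the fixed tokens.

**Definition 2.1.** Let $\mathcal X$ be an alphabet of tokens and $\mathcal W$ a finite set of wildcards. A **template task** is a finite set of templates $z\in(\mathcal X\cup\mathcal W)^k$, no two equal up to renaming wildcards, with probabilities $\pi_z>0$ and labels $f_*(z)\in\mathbb R$. Tokens that occur in templates are **regular**, and form the set $\mathcal R$.

To draw a sample, pick $z\sim\pi$ and an injection $s:\mathcal W\to\mathcal X\setminus\mathcal R$ from a distribution $\mu_z$. Substitute $s$ into $z$, and use the label $f_*(z)$ plus independent $N(0,\sigma^2)$ noise. The data have **diversity** $\rho$ if $\mathbb P_{s\sim\mu_z}[t\in s(\mathcal W)]\le1/\rho$ for all $z$ and $t$.

**Definition 2.2.** An **architecture** is a directed acyclic graph on $N\ge2$ nodes, numbered topologically, in which every node has a path to the last node $o$. On a string $x$, node $v$ computes $h_v\in\mathbb R^d$ in one of four ways.

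- An **input node** $j\in[k]$ holds the embedding $E_{x_j}$.
- A **vector node** holds a trainable vector $b_v$, such as a bias or a positional embedding.
- A **matrix node** has one parent $v^-$ and a label $\ell(v)$, and computes $W_{\ell(v)}h_{v^-}$. Labels may repeat.
- A **gate node** applies a fixed map $\phi_v:(\mathbb R^d)^{m_v}\to\mathbb R^d$ to its parents.

The output is $f(x;\theta)=\langle a,h_o\rangle/d$. At initialization, the matrices $W^0_\ell$ have independent $N(0,1/d)$ entries, and the embeddings are independent $N(0,I_d)$ vectors.

Here $\theta$ collects the matrices, the vectors $b_v$, the readout $a$ and the regular embeddings. We write $\|W-W^0\|_F^2=\sum_\ell\|W_\ell-W_\ell^0\|_F^2$.

A token absent from training keeps its initial embedding, which is independent of $\theta$. Accordingly, a **fresh instance** of $z$ gives its wildcards independent standard Gaussian embeddings $g=(g_\alpha)$. The test error is

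$$\operatorname{err}(\theta)=\max_z\ \mathbb E_g\big(f(x;\theta)-f_*(z)\big)^2,\qquad x\text{ a fresh instance of }z.$$

**Definition 2.3.** The gates are **$B$-bounded** if each is $B$-Lipschitz in the Euclidean norm and $\|\phi_v(0)\|\le B\sqrt d$. The parameters $\theta$ are **$B$-bounded** if their matrices have operator norm at most $B$ and their vectors have norm at most $B\sqrt d$.

Gates need not act coordinatewise. The following have $B$ independent of $d$:

- Lipschitz activations, residual sums, pooling and fixed rotations;
- layer normalization with a positive stabilizing constant and no learned gain;
- coordinatewise products of bounded Lipschitz factors;
- **clipped attention**, meaning multihead softmax attention with fixed head dimension, where the entries of queries, keys and values are clipped to a fixed interval.

For the last item, each head is a fixed Lipschitz map, and different heads use disjoint coordinates. A layer whose size is a fixed multiple of $d$ is an array of $d\times d$ blocks.

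**Definition 2.4.** The **word** of a directed path lists the labels of the matrix nodes after its first node. A **route** is a path from an input node to $o$. Write $i\sim j$ if there are routes from $i$ and $j$ with the same word. This is the **comparison graph**.

Write $z\approx z'$ if the two templates have the same regular tokens in the same positions, and

$$z_i=z_j\iff z_i'=z_j'\qquad\text{for all }i\sim j.$$

The **gap** of a task is $\Gamma=\max_{z\approx z'}|f_*(z)-f_*(z')|$. The task is **visible** if $\Gamma=0$.

## 3 Analysis for invisible tasks

### 3.1 A bound for all nearby weights

**Theorem 3.1.** *There is a constant $C_N$, depending only on $N$, with the following property. Let $B\ge3$ and $d\ge N$, and fix a task and an architecture with $B$-bounded gates. With probability at least $1-(N+1)e^{-d/2}$ over $W^0$, simultaneously for all $B$-bounded $\theta$ and all templates $z\approx z'$, fresh instances $x,x'$ satisfy*

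$$\mathbb E_g\big(f(x;\theta)-f(x';\theta)\big)^2\le B^{C_N}\,\frac{\|W-W^0\|_F^2+\log d}{d}.$$

**Proof sketch.** Split each activation into its mean over the fresh embeddings and a fluctuation.

*(1) Training acts mainly on the means.* The fluctuation may have norm of order $\sqrt d$, but it has bounded variance in every direction. An update $\Delta$ therefore changes its image by only $O(\|\Delta\|_F)$. Up to this error, the trained network is the initial network with an offset vector added at each matrix node.

*(2) The offsets cannot exploit the initialization.* They may depend on $W^0$ arbitrarily, but they have only $O(d)$ coordinates. After averaging over the fresh embeddings, a deviation of size $t$ in the output has probability at most $2e^{-cd^2t^2}$. A union bound over all offsets lets us replace the matrix products by Gaussian vectors.

*(3) The Gaussian model sees only the graph.* Two of these vectors can be correlated only if they come from the same matrix. Tracing correlations back to the inputs produces routes with equal words.

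The full proof is in Appendix A.

### 3.2 Lower bounds for training

Say that $\theta$ **solves** an invisible task if $\operatorname{err}(\theta)\le\Gamma^2/16$. Define

$$\operatorname{dist}(\theta,\theta^0)^2=\|W-W^0\|_F^2+\frac1d\sum_{\text{vectors }u\text{ in }\theta}\|u-u^0\|^2.$$

Gradient descent in this metric uses step size $\eta$ for matrices and $\eta d$ for vectors. This is the maximal-update scaling for feature learning [YH21].

**Corollary 3.2.** *Fix an invisible task and $B\ge3$, and let the gates be $B$-bounded. There is $c>0$, independent of $d$, such that the following hold with probability tending to one as $d\to\infty$.*

*(a) Every $B$-bounded solution has $\|W-W^0\|_F^2\ge cd$.*

*(b) If such a solution is obtained by adding a linear combination of $n$ single-example gradients to $W^0$, then $n\ge cd$. The step sizes are arbitrary.*

*(c) Suppose that SGD reaches a solution, using any batch sizes and matrix step sizes $\eta_t\ge0$. Suppose that the iterates are $B$-bounded, the loss derivatives are at most $B$ in absolute value, and the embeddings in each batch have average norm at most $B\sqrt d$. Then $\sum_t\eta_t\ge cd$.*

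*(d) If $\theta^0$ is $B$-bounded, then every solution, bounded or not, has $\operatorname{dist}(\theta,\theta^0)\ge d^{c}$. Gradient flow in this metric on a nonnegative $C^1$ objective $\mathcal L$ therefore needs time at least $d^{2c}/\mathcal L(\theta^0)$.*

*Proof.* Take $z\approx z'$ attaining the gap. By the triangle inequality, a solution has $\|f(x)-f(x')\|_{L^2}\ge\Gamma/2$. Theorem 3.1 gives (a).

We may assume $\|W^0_\ell\|_{op}\le3$, so $\Delta_\ell=W_\ell-W^0_\ell$ has operator norm at most $2B$. Backpropagation gives $\nabla_{W_\ell}f=\sum_{v:\ell(v)=\ell}\delta_vh_{v^-}^\top$. In (b), the ranks of the $\Delta_\ell$ therefore sum to at most $Nn$. Hence $\|\Delta\|_F^2\le4B^2Nn$.

In (c), $\|\delta_v\|=O(d^{-1/2})$, and the batch average of $\|h_{v^-}\|$ is $O(\sqrt d)$. Step $t$ thus has nuclear norm $O(\eta_t)$. It follows that $\|\Delta_\ell\|_F^2\le\|\Delta_\ell\|_{op}\|\Delta_\ell\|_*=O(\sum_t\eta_t)$.

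For (d), parameters within distance $d^c$ are $(B+d^c)$-bounded. Apply Theorem 3.1 with this bound. Its right side tends to zero if $c\le1/(C_N+3)$. Finally, along gradient flow, $\operatorname{dist}(\theta^t,\theta^0)^2\le t\int_0^t\|\dot\theta\|^2\le t\mathcal L(\theta^0)$. ∎

Appendix C gives an example in which $d$ steps of size one suffice.

### 3.3 Consequences for transformers

A **patch embedding** of size $r$ cuts the string into blocks, and maps block $t$ to $\sum_{i=1}^rW_iE_{x_{(t-1)r+i}}$. Equivalently, it applies one dense layer to the concatenated embeddings of each block.

**Corollary 3.3.** *Let an architecture with $B$-bounded gates read its input only through a patch embedding of size two. Then Corollary 3.2 applies to the syllogism task (1). It also applies to the symmetry task $(\alpha\beta)(\beta\alpha)\mapsto+1$, $(\alpha\beta)(\gamma\delta)\mapsto-1$. This includes transformers of any fixed depth with clipped attention.*

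*Proof.* Words from odd positions start with $W_1$, and words from even positions start with $W_2$. So edges only join positions of equal parity. In each task, the two templates have the same equality pattern on the odd positions and on the even positions. ∎

Next, suppose that the unembedding is tied to the embedding, so token $t$ has logit $\langle E_t,h_o\rangle/d$.

**Corollary 3.4.** *Let $B\ge3$, $d\ge N+2$, and let the gates be $B$-bounded. Suppose that no position holding the wildcard $\alpha$ in $z$ has a route with the empty word. With probability at least $1-(N+3)e^{-d/2}$, all $B$-bounded $\theta$ satisfy*

$$\mathbb E_g\big(\langle g_\alpha,h_o\rangle/d\big)^2\le C\,(\|W-W^0\|_F^2+\log d)/d,$$

*where $C$ depends only on $N$ and $B$.*

*Proof.* Add an input position $k+1$, with value $e$, and a new output gate $\mathbf 1\langle Qe,Qh_o\rangle/d$. Here $Q$ projects onto a ball of radius $C'\sqrt d$. This gate is $2C'$-Lipschitz. Use the readout $a=\mathbf 1$. For large $C'$, the projections are inactive outside an event of probability $e^{-d}$. By Cauchy–Schwarz, removing them changes second moments by $O(e^{-d/2})$.

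The new position has only the empty word. Hence $z\alpha\approx z\delta$ for a new wildcard $\delta$. On $z\delta$, the logit has second moment $\mathbb E\|h_o\|^2/d^2=O(1/d)$, by independence. Apply Theorem 3.1. ∎

In a transformer read at its last position, only that position has the empty word. At this logit scale, and with clipped attention, copying from any earlier position is therefore obstructed at every fixed depth. The copying obstruction in [BSA+24] concerns the derivative at time zero for one attention layer.

## 4 Analysis for visible tasks

### 4.1 Nondegenerate networks learn every visible task

A **body** is an architecture without vector nodes whose gates act coordinatewise. We require their scalar functions to be independent of $d$, Lipschitz, zero at the origin and differentiable there.

The **slope** of an edge into a gate is the corresponding partial derivative at the origin. An edge into a matrix node has slope one. Let $P_j(w)$ be the sum, over routes from $j$ with word $w$, of the product of their slopes. Set

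$$M_{ij}=\sum_wP_i(w)P_j(w).$$

Then $M_{ij}=0$ unless $i\sim j$.

**Definition 4.1.** A body is **nondegenerate** if the numbers $M_{ij}$ with $i\le j$ and $i\sim j$ are linearly independent over $\mathbb Q$.

We turn a body into a network with scales $\gamma>0$ and $\tau\ge0$. Multiply the embeddings by $\gamma$. Add an independent $N(0,\tau^2I)$ bias to each scaled input and to each matrix node. Finally, append the head $\operatorname{ReLU}(W_{\rm head}h_o+b)$, with a new matrix and $b\sim N(0,I)$. None of this changes the comparison graph.

**Theorem 4.2.** *Fix a nondegenerate body and a visible task. Take either $\tau=0$ and any sufficiently small $\gamma>0$, or any $(\gamma,\tau)\in(0,\infty)^2$ outside a set of measure zero. Then there are $\eta,C>0$ with the following property.*

*Let $\epsilon,\delta\in(0,\frac12)$ and $T=\lceil C\log(1/\epsilon)\rceil$. Draw $n$ samples of diversity $\rho$, where $n,\rho\ge CT^2/(\epsilon\delta)$. Starting from $a=0$, train the readout for $T$ steps of gradient descent, with step size $\eta d$, on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. If $d\ge d_0(\epsilon,\delta)$, then $\operatorname{err}\le\epsilon$ with probability at least $1-\delta$.*

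**Proof sketch.** We follow the strategy of [BSA+24]: prove that a kernel matrix indexed by templates is nonsingular, using analyticity in the hyperparameters. For small $\gamma$, the normalized squared norm of the body's output is approximately $\gamma^2\sum_{ij}M_{ij}1(z_i=z_j)$. By nondegeneracy, this single number determines all equalities along edges. The mean of the output determines the regular tokens. The head turns these distinctions into linearly independent features. The full proof is in Appendix B.

### 4.2 Generic gains and the $W+\lambda I$ modification

Call a route **active** if all its slopes are nonzero. To **insert gains** in a body, multiply each input, and each argument of each gate, by its own scalar.

**Proposition 4.3.** *(a) Suppose that every pair $i\sim j$, including $i=j$, has active routes with a common word. Then the body is nondegenerate for almost all gains.*

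*(b) Suppose that every position has an active route, and fix $\lambda>0$. For almost all gains, replacing every $W_\ell$ by $W_\ell+\lambda I$ gives a nondegenerate body with complete comparison graph.*

*Proof.* With input gains $\kappa_j$, we have $M_{ij}=\kappa_i\kappa_j\widetilde M_{ij}$, where $\widetilde M_{ij}$ is a polynomial in the other gains. Choose those gains in $\{\pm1\}$ so that all slopes become nonnegative. Under the hypothesis of (a), this makes $\widetilde M_{ij}>0$ for $i\sim j$. So these polynomials are nonzero. The monomials $\kappa_i\kappa_j$ are distinct, so every nontrivial rational combination of the $M_{ij}$ is a nonzero polynomial. There are countably many combinations, and each vanishes on a null set.

In (b), each matrix node $v$ is followed by the gate $h_v+\lambda h_{v^-}$, whose slopes are positive. Every position now has an active route with the empty word, and the same argument applies. ∎

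**Corollary 4.4.** *In the setting of Proposition 4.3(b), the conclusion of Theorem 4.2 holds for the modified network on every template task. Consequently, at those scales and at large width, the unmodified network has with high probability a solution to each invisible task with $O(1)$-bounded parameters and $\|W-W^0\|_F=O(\sqrt d)$.*

*Proof.* Every task is visible for the complete graph. The trained modified network is the unmodified one with body matrices $W^0_\ell+\lambda I$, and $\|\lambda I\|_F=\lambda\sqrt d$. Its readout has norm $O(\sqrt d)$ by Appendix B.3. ∎

This matches Corollary 3.2(a). Nondegeneracy can also be checked directly when parameters are tied across positions.

**Example 4.5.** Let $h_o=\sum_jK_{k-j}E_{x_j}$, where $K_r=\lambda_1^r+\lambda_2^r$. This is a diagonal linear recurrence with two modes. Its graph is complete, and the entries of $M$ are the products $K_rK_s$ with $r\le s$.

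For $r\ge1$, the monomial $\lambda_1^r\lambda_2^s$ occurs only in $K_rK_s$. The remaining products $K_0K_s$ have distinct degrees. So these polynomials are linearly independent, and the body is nondegenerate for almost all $(\lambda_1,\lambda_2)$. By Theorem 4.2, it learns every template task.

With one mode, $K_r=\lambda^r$, the graph is still complete. However, $h_o$ has the same Gaussian law on $\alpha\beta\delta\alpha$ and $\alpha\beta\beta\delta$, so no head can separate them. Theorem 4.2 therefore needs some nondegeneracy assumption.

## 5 Discussion

For the networks covered by both theorems, the comparison graph decides which relations between unseen symbols can be learned at a cost independent of the width. A shared value matrix is enough to make a transformer's graph complete. A patch embedding removes edges that no later layer restores.

The results have several limits.

- The constants depend on the size of the computation graph, so depth and context length are fixed.
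- The lower bound needs Lipschitz gates, which excludes unclipped attention and other unbounded products.
- It concerns regression error, and does not rule out classification with a vanishing margin.
- It bounds gradient evaluations and training time. It does not bound the number of distinct samples under unlimited passes.
- The positive result trains only the readout.

Optimizers that orthogonalize their updates can move a distance of order $\sqrt d$ in one step while keeping operator norms bounded. Theorem 3.1 leaves open whether they learn invisible tasks in a bounded number of steps.

## References

[AWBB21] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR, 2021.

[AY81] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

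[BLT22] S. Brugiapaglia, M. Liu, P. Tupper. Invariance, encodings, and generalization: learning identity effects with neural networks. *Neural Computation*, 2022.

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[BMN20] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[BSA+24] E. Boix-Adserà, O. Saremi, E. Abbe, S. Bengio, E. Littwin, J. Susskind. When can transformers reason with abstract symbols? ICLR, 2024. arXiv:2310.09753.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

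[GB26] W. Guan, J. Bradic. When symbol names should not matter: a logistic theory of fresh-symbol classification. arXiv:2605.07120.

[GCFP23] A. Geiger, A. Carstensen, M. Frank, C. Potts. Relational reasoning and generalization using nonsymbolic neural networks. *Psychological Review*, 2023.

[LFGS26] N. Lazić, L. Fowl, A. György, C. Szepesvári. To see the unseen: on the generalization ability of transformers in symbolic reasoning. arXiv:2604.21632.

[Mar98] G. Marcus. Rethinking eliminative connectionism. *Cognitive Psychology*, 1998.

[Ree25] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

[TP25] W. Tong, C. Pehlevan. Learning richness modulates equality reasoning in neural networks. arXiv:2503.09781.

[TS16] P. Tupper, B. Shahriari. Which learning algorithms can generalize identity-based rules to novel inputs? arXiv:1605.04002.

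[Voi91] D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.

[Yan19] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[YH21] G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML, 2021.

## A Proof of Theorem 3.1

In this appendix, $C$ denotes a quantity bounded by a power of $B$. The exponent depends only on $N$ and may grow from line to line. For $C_p$, it may also depend on $p$. The $L^p$ norm of a random vector or matrix is that of its Euclidean or Frobenius norm. We use three standard facts.

**(F1)** If $F$ is an $L$-Lipschitz real function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2L^2)}$ [BLM13].

**(F2)** For $t\ge0$, $\mathbb P(\|W^0_\ell\|_{op}>2+t)\le e^{-dt^2/2}$ [DS01].

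**(F3)** With $|X|=(X^\top X)^{1/2}$, we have $\||X|-|Y|\|_F\le\sqrt2\,\|X-Y\|_F$ [AY81]. For positive semidefinite $A,A'$, we have $\|A^{1/2}-A'^{1/2}\|_{op}\le\|A-A'\|_{op}^{1/2}$ [Bha97].

### A.1 Separating means from fluctuations

Fix a template $z$. Its **anchors** are the matrix nodes, the vector nodes, and the input nodes holding regular tokens. Given an offset $c_v\in\mathbb R^d$ for each anchor, define the **centered network** $H(W,c)$ as follows. A wildcard input $j$ holds $g_{z_j}$. Vector nodes and regular inputs hold $c_v$. Gates act as before. A matrix node computes

$$H_v=W_{\ell(v)}\big(H_{v^-}-\mathbb E_gH_{v^-}\big)+c_v.$$

Write $m_v^z(W,c)=\mathbb E_gH_v$. Taking $c_v=\mathbb E_gh_v$ recovers the original network exactly.

**Lemma A.1.** *If all matrices in $W,W'$ have operator norm at most $B$, then $H_v(W,c)$ is $C$-Lipschitz in $g$, and*

$$\|H_v(W,c)-H_v(W',c')\|_{L^2(g)}\le C\Big(\|W-W'\|_F+\max_{u\le v}\|c_u-c_u'\|\Big).$$

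*Proof.* The Lipschitz bound follows by induction on $v$. Applying (F1) to linear functionals gives $\operatorname{Cov}_g(H_u)\preceq CI$. Hence, for any matrix $\Delta$,

$$\mathbb E_g\|\Delta(H_u-\mathbb E_gH_u)\|^2=\operatorname{tr}\big(\Delta\operatorname{Cov}_g(H_u)\Delta^\top\big)\le C\|\Delta\|_F^2. \tag{2}$$

Let $D_v=H_v(W,c)-H_v(W',c')$. At a matrix node with label $\ell$ and parent $u$,

$$D_v=(W_\ell-W_\ell')(H_u-\mathbb E_gH_u)+W_\ell'(D_u-\mathbb E_gD_u)+c_v-c_v'.$$

Bound the first term by (2) and the second by induction. At a gate, use its Lipschitz constant. The other nodes are immediate. ∎

### A.2 A Gaussian model for fixed offsets

Fix deterministic offsets $c_v$, and a deterministic vector $n_v$ for each matrix node, all of norm at most $C\sqrt d$. Define two further networks, which differ from $H$ only at matrix nodes:

$$\widehat H_v=W^0_{\ell(v)}(\widehat H_{v^-}-n_v)+c_v,\qquad \overline H_v=Z_v+c_v.$$

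We call $\overline H$ the **Gaussian model**. The family $(Z_v)$ is centered, jointly Gaussian and independent of $g$, with

$$\mathbb E Z_uZ_v^\top=1\{\ell(u)=\ell(v)\}\,\frac{\mathbb E\langle\overline H_{u^-}-n_u,\ \overline H_{v^-}-n_v\rangle}{d}\,I_d. \tag{3}$$

These covariances are Gram matrices of earlier variables, so the model is well defined recursively. By induction, $\|\overline H_v\|_{L^2}\le C\sqrt d$.

Trained offsets can make (3) nearly singular. We therefore need a bound that involves no condition number.

**Lemma A.2.** *For every 1-Lipschitz real function $F$ of the node values and every $p\ge1$,*

$$\|F(\widehat H)-\mathbb EF(\overline H)\|_{L^p}\le C_p\sqrt{\log d}.$$

*Proof.* Place the initial matrices side by side in one matrix $\mathbf W$. List the matrix nodes as $v_1<\dots<v_r$. Let $\xi_j$ be the vector holding $\widehat H_{v_j^-}-n_{v_j}$ in block $\ell(v_j)$ and zeros elsewhere. Put $X_j=[\xi_1,\dots,\xi_j]$ and $Y_j=\mathbf WX_j$. There is a deterministic $C$-Lipschitz map $\Phi_j$ with $X_j=\Phi_j(g,Y_{j-1})$.

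For the model, put

$$\overline Y_j=[Z_{v_1},\dots,Z_{v_j}],\qquad \overline X_j=\Phi_j(g,\overline Y_{j-1}),\qquad S_j=(\mathbb E\overline X_j^\top\overline X_j)^{1/2}.$$

By (3), the rows of $\overline Y_j$ are independent $N(0,S_j^2/d)$ vectors. Since $\|S_j\|_{op}\le C\sqrt d$, the pair $(g,\overline Y_j)$ is, in law, a $C$-Lipschitz image of a standard Gaussian vector.

We prove by induction on $j$ that, for all $p$ and all 1-Lipschitz $F$,

$$\|F(g,Y_j)-\mathbb EF(g,\overline Y_j)\|_{L^p}\le C_p\sqrt{\log d}. \tag{4}$$

The case $j=0$ is (F1). The case $j=r$ proves the lemma, since the node values are a $C$-Lipschitz function of $(g,Y_r)$.

Assume (4) for $j-1$. By (F3), each entry of $|X_j|$ is a $C$-Lipschitz function of $(g,Y_{j-1})$. So $|X_j|$ is within $C_p\sqrt{\log d}$ of $\mathbb E|\overline X_j|$ in $L^p$. Also, the matrix

$$S_j^2-(\mathbb E|\overline X_j|)^2=\mathbb E\big(|\overline X_j|-\mathbb E|\overline X_j|\big)^2$$

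has norm at most $C$, by (F1). The second part of (F3) now gives

$$\big\||X_j|-S_j\big\|_{L^p}\le C_p\sqrt{\log d}. \tag{5}$$

Apply Gram–Schmidt to $\xi_1,\dots,\xi_j$ to obtain orthonormal vectors $u_1,\dots,u_j$. If a residual vanishes, choose the next vector by a fixed measurable rule, which is possible because $d\ge N$. Each $u_i$ is determined by $g,\mathbf Wu_1,\dots,\mathbf Wu_{i-1}$. Conditionally on these, $\mathbf W$ retains its Gaussian law on the orthogonal complement of $u_1,\dots,u_{i-1}$. Hence $G=\sqrt d\,\mathbf W[u_1,\dots,u_j]$ is a standard Gaussian matrix independent of $g$.

By polar decomposition, $X_j=[u_1,\dots,u_j]\,O\,|X_j|$ for a random orthogonal $j\times j$ matrix $O$. Thus $Y_j=GO|X_j|/\sqrt d$. By (5) and Hölder's inequality,

$$\|Y_j-GOS_j/\sqrt d\|_{L^p}\le C_p\sqrt{\log d}.$$

It remains to handle the dependence of $O$ on $(g,G)$. For each fixed orthogonal $O'$, the variable $F(g,GO'S_j/\sqrt d)$ has mean $\mathbb EF(g,\overline Y_j)$ and is $C$-Lipschitz in $(g,G)$. The orthogonal group has a $d^{-1/2}$-net in operator norm with at most $(3\sqrt d)^{j^2}$ points. By (F1) and a union bound, the largest deviation over this net has $L^p$ norm at most $C_p\sqrt{\log d}$. Moving $O$ to the nearest point of the net changes the value by at most $C\|G\|_F/\sqrt d$. This proves (4). ∎

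### A.3 Uniformity over the offsets

For the rest of Appendix A, choose $n_v=\mathbb E\overline H_{v^-}$ recursively. Then $\mathbb E\|Z_v\|^2\le\mathbb E\|\overline H_{v^-}\|^2$, so induction gives $\|n_v\|\le C\sqrt d$, as required. Write $\overline m^z_v(c)=\mathbb E\overline H_v$.

Fix $R$, a power of $B$ with exponent depending only on $N$, such that $\|\mathbb E_gh_v\|\le R\sqrt d$ for all nodes and all $B$-bounded $\theta$.

**Lemma A.3.** *With probability at least $1-(N+1)e^{-d/2}$, all $\|W_\ell^0\|_{op}\le3$, and*

$$\|m_v^z(W^0,c)-\overline m_v^z(c)\|\le C\sqrt{\log d}$$

*for all templates $z$, all nodes $v$, and all offsets with $\max_u\|c_u\|\le R\sqrt d$.*

*Proof.* Let $\Pi$ clip the singular values of each matrix at 3. It is the Frobenius projection onto a convex set, so it is 1-Lipschitz. Fix $z$ and $c$, and write $H=H(\Pi W^0,c)$ and $m_v=\mathbb E_gH_v$.

By Lemma A.1, $m_v$ is a $(C/\sqrt d)$-Lipschitz function of the standard Gaussian array $\sqrt d\,W^0$. By (F1), for every unit vector $e$,

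$$\mathbb E\|m_v-\mathbb Em_v\|^2\le C,\qquad \mathbb P\big(|\langle e,m_v-\mathbb Em_v\rangle|>t\big)\le2e^{-dt^2/C}. \tag{6}$$

We first show by induction on $v$ that

$$\|H_v-\widehat H_v\|_{L^2}\le C\sqrt{\log d},\qquad \|m_v-\overline m_v^z(c)\|_{L^2}\le C\sqrt{\log d}. \tag{7}$$

The first bound implies the second at the same node. Indeed, it bounds $\mathbb Em_v-\mathbb E\widehat H_v$. Lemma A.2, applied to linear functionals, bounds $\mathbb E\widehat H_v-\overline m_v^z(c)$. Finally, (6) bounds $m_v-\mathbb Em_v$.

The first bound is immediate at input and vector nodes, and it passes through Lipschitz gates. At a matrix node with label $\ell$ and parent $u$,

$$H_v-\widehat H_v=(\Pi W_\ell^0)\big[(H_u-\widehat H_u)-(m_u-\overline m^z_u(c))\big]+(\Pi W_\ell^0-W_\ell^0)(\widehat H_u-n_v).$$

The induction hypothesis controls the first term. By (F2), $\|\Pi W^0_\ell-W^0_\ell\|_{op}$ has $L^4$ norm at most $C/\sqrt d$. Also by (F2), the operator norms have bounded moments, so $\|\widehat H_u-n_v\|_{L^4}\le C\sqrt d$. The second term thus has $L^2$ norm at most $C$. This proves (7). In particular, $\|\mathbb Em_v-\overline m_v^z(c)\|\le C\sqrt{\log d}$ for every $c$.

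It remains to bound $m_v-\mathbb Em_v$ uniformly. Take a $\frac12$-net of unit vectors with at most $5^d$ points, and a 1-net of offsets with at most $(3R\sqrt d)^{Nd}$ points. The centered network depends on $z$ only through its wildcard positions and their equalities, which gives at most $(k+1)^k$ cases.

Apply (6) with $t=C'\sqrt{\log d}$, where $C'$ is a sufficiently large power of $B$. The union bound over both nets, all cases and all nodes fails with probability at most $e^{-d}$. Lemma A.1 extends the bound from the net to all offsets. Finally, by (F2), $\Pi W^0=W^0$ except with probability $Ne^{-d/2}$. ∎

### A.4 The Gaussian model sees only the comparison graph

**Lemma A.4.** *If $z\approx z'$, then $\overline m^z_v(c)=\overline m^{z'}_v(c)$ for all $v$ and $c$.*

*Proof.* The two templates have the same anchors. Call two nodes **linked** if they have paths to $o$ with the same word. Every node is linked to itself. We show, by induction on $\max(u,v)$, that the joint law of $(\overline H_u,\overline H_v)$ is the same for $z$ and $z'$ whenever $u,v$ are linked.

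Let $S$ be the set of non-gate nodes from which $u$ or $v$ is reached by a path, possibly of length zero, whose later nodes are all gates. The pair $(\overline H_u,\overline H_v)$ is a fixed function of the jointly Gaussian family $(\overline H_s)_{s\in S}$. These paths have the empty word, so any two nodes of $S$ are linked.

The means of this family are $c_s$ or zero, and agree for $z$ and $z'$. There are only two kinds of nonzero covariance.

- Wildcard inputs $i,j\in S$ have covariance $1(z_i=z_j)I$. They are linked, so $i\sim j$, and this covariance agrees for the two templates.
- Matrix nodes $s,t\in S$ with the same label have covariance (3), which is determined by the joint law of their parents. Prepending the common label to a common word shows that the parents are linked. Both parents precede $\max(u,v)$, so the induction hypothesis applies.

The Gaussian family therefore has the same law for both templates. ∎

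### A.5 Concluding the proof

Work on the event of Lemma A.3. Let $\theta$ be $B$-bounded, let $z\approx z'$, and put $\zeta=\|W-W^0\|_F+\sqrt{\log d}$. Let $c_v$ and $c'_v$ be the means of $h_v$ on fresh instances of $z$ and $z'$. Their restrictions to the anchors are offsets allowed in Lemma A.3.

We show by induction that $\|c_v-c_v'\|\le C\zeta$ for every node. At input and vector nodes, the means are equal. At a matrix node, $c_v-c_v'=W_{\ell(v)}(c_{v^-}-c'_{v^-})$. At a gate, consider the chain

$$c_v=m_v^z(W,c),\quad m_v^z(W^0,c),\quad \overline m_v^z(c)=\overline m_v^{z'}(c),\quad m_v^{z'}(W^0,c),\quad m_v^{z'}(W,c')=c_v'.$$

The middle equality is Lemma A.4. Consecutive terms differ by at most $C\zeta$. The first step uses Lemma A.1, and the next two use Lemma A.3. The last uses Lemma A.1 and the induction hypothesis, since all anchors $u\le v$ strictly precede the gate $v$.

It follows that $|\mathbb E_gf(x)-\mathbb E_gf(x')|\le\|a\|\,\|c_o-c_o'\|/d\le C\zeta/\sqrt d$. Each output is $(C/\sqrt d)$-Lipschitz in $g$, so its variance is at most $C/d$. Together, these bounds prove Theorem 3.1. ∎

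## B Proof of Theorem 4.2

Constants in this appendix may depend on the body, the scales, the templates and their labels, $\pi$ and $\sigma$. They do not depend on $d,n,\rho,\epsilon$ or $\delta$.

### B.1 The body separates the classes of templates

Run finitely many copies of the initialized network side by side. Apply Lemma A.2 with $n_v=c_v=0$, treating all embeddings and biases as Gaussian inputs. The Gaussian model now has independent, identically distributed coordinates, whose law does not depend on $d$. We call one coordinate the **scalar model**.

Applying the lemma to $\|h_u\pm h_v\|$ and using the law of large numbers shows that each $\langle h_u,h_v\rangle/d$ converges in $L^2$ to the corresponding second moment of the scalar model. This is the usual infinite-width kernel [Yan19].

Let $x,x'$ be instances of $z,z'$ with disjoint wildcard tokens, also when $z=z'$. For the output $h_o$ of the body, define

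$$q_z=\lim\|h_o(x)\|^2/d,\qquad A_{zz'}=\lim\langle h_o(x),h_o(x')\rangle/d.$$

Define $\widetilde A_{zz'}$ in the same way, but with independent biases for the two strings.

The matrix $A$ is the limiting expected Gram matrix of the vectors $\mathbb E_gh_o/\sqrt d$. The matrix $\widetilde A$ is obtained by also averaging these vectors over the biases. By Jensen's inequality, $A\succeq\widetilde A\succeq0$ and $q_z\ge A_{zz}$. Put

$$D_{zz'}=(q_z-q_{z'})^2+\widetilde A_{zz}+\widetilde A_{z'z'}-2\widetilde A_{zz'}.$$

**Lemma B.1.** *If $z\not\approx z'$, then $D_{zz'}>0$ for $\tau=0$ and all small $\gamma>0$. It is also positive for almost all $(\gamma,\tau)\in(0,\infty)^2$.*

*Proof.* First let $\tau=0$, so that $\widetilde A=A$. Dividing all node values by $\gamma$ gives the body with unit embeddings and gates $\phi_v(\gamma\,\cdot)/\gamma$. These gates are uniformly Lipschitz, vanish at zero, and converge pointwise to their linearizations as $\gamma\to0$. By dominated convergence and induction on the nodes, the second moments of the scalar model converge to those of the linearized body.

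Let $\zeta_{w,t}$ be independent standard Gaussians indexed by words and tokens. The linearized scalar model can be realized by giving input $j$ the value $\zeta_{\varnothing,x_j}$ and letting each matrix node append its label to every word. Appending a label preserves covariances, and variables with different final labels are independent of each other and of the inputs. So (3) holds. The output is $\sum_{j,w}P_j(w)\zeta_{w,x_j}$. Hence, for any two strings,

$$\lim_{\gamma\to0}\ \gamma^{-2}\lim_{d\to\infty}\frac{\langle h_o(x),h_o(x')\rangle}{d}=\sum_{i,j}M_{ij}1(x_i=x_j'). \tag{8}$$

Suppose that $z,z'$ differ in an equality along an edge. By (8),

$$\gamma^{-2}(q_z-q_{z'})\to\sum_{i,j}M_{ij}\big[1(z_i=z_j)-1(z_i'=z_j')\big].$$

This is a nontrivial integer combination of the numbers in Definition 4.1, so it is nonzero.

Otherwise, their regular tokens differ. Let $e_i$ be the one-hot vector of $z_i$ if $z_i$ is regular, and zero if not. Define $e_i'$ likewise. Then

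$$\gamma^{-2}(A_{zz}+A_{z'z'}-2A_{zz'})\to\sum_{i,j}M_{ij}\langle e_i-e_i',e_j-e_j'\rangle.$$

Some $M_{ii}$ has a positive coefficient, so this integer combination is also nonzero. This proves the first claim.

Now let $\tau>0$, and consider the scalar model for two strings with independent biases. The biased inputs and the biased matrix outputs form a Gaussian vector with covariance at least $\tau^2I$. Each entry in (3), and each of $q_z$ and $\widetilde A_{zz'}$, has the form $\mathbb EF(\xi)$. Here $\xi$ is an earlier part of this Gaussian vector, and $F$ is a fixed continuous function of at most quadratic growth.

As a function of the covariance of $\xi$, such an expectation is continuous on the positive semidefinite cone. It is analytic on the positive definite cone, because the Gaussian density extends holomorphically with locally uniform Gaussian decay. By induction on the nodes, $D_{zz'}$ is analytic on $(0,\infty)^2$ and continuous up to $\tau=0$. By the first claim, it is not identically zero. Its zero set therefore has measure zero. ∎

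### B.2 The head gives a nonsingular kernel

Fix scales for which $D_{zz'}>0$ whenever $z\not\approx z'$. Choose one representative from each class of $\approx$. Let $\psi(x)$ be the output of the head divided by $\sqrt d$. For representatives $z,z'$, put $K_{zz'}=\lim\langle\psi(x),\psi(x')\rangle$, again with disjoint wildcard tokens.

**Lemma B.2.** *The matrix $K$ is positive definite.*

*Proof.* Let $t_z=q_z-A_{zz}\ge0$, and let $r_t(y)=\mathbb E\operatorname{ReLU}(y+\sqrt t\,\xi)$ for $\xi\sim N(0,1)$. Take independent $Y\sim N(0,A)$ and $b\sim N(0,1)$. The scalar model gives

$$K_{zz'}=\mathbb E\big[r_{t_z}(b+Y_z)\,r_{t_{z'}}(b+Y_{z'})\big].$$

The pairs $(Y_z,t_z)$ are almost surely distinct. This is clear when $Y_z-Y_{z'}$ has positive variance. If it has variance zero, then $A_{zz}=A_{z'z'}$, and the $\widetilde A$ terms in $D_{zz'}$ sum to zero. So $q_z\ne q_{z'}$, and hence $t_z\ne t_{z'}$.

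Suppose that $c^\top Kc=0$. By continuity in $y$, for almost every $Y$ we have $\sum_zc_zr_{t_z}(y+Y_z)=0$ for all $y$. Differentiating twice in the sense of distributions gives $\sum_zc_zN(-Y_z,t_z)=0$ as a signed measure. Its Laplace transform is

$$\sum_zc_z\exp(-Y_zu+t_zu^2/2)=0.$$

These exponentials have distinct orders of growth as $u\to+\infty$. Hence $c=0$. ∎

### B.3 Concluding the proof

Condition on the matrices, the biases and the regular embeddings. Let $m_z=\mathbb E_g\psi(x)$, and let $\bar z$ be the representative of $z$. With probability tending to one as $d\to\infty$, the following hold.

1. The conditioned parameters are $O(1)$-bounded. Consequently $\mathbb E_g\|\psi\|^4\le C$ and, by (F1), $\operatorname{Cov}_g(\psi)\preceq(C/d)I$.
2. The Gram matrix of the representative vectors $m_{\bar z}$ has eigenvalues in $[c,C]$. Indeed, its entries are conditional expectations of variables that converge in $L^2$ to the entries of $K$.
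3. We have $\|m_z-m_{\bar z}\|\le C\sqrt{\log d/d}$. This is Theorem 3.1 at $W=W^0$, with the readout pointing along $m_z-m_{\bar z}$.

Take $d$ large enough that these hold with probability at least $1-\delta/2$. Define

$$\widehat\Sigma=\frac1n\sum_i\psi(x_i)\psi(x_i)^\top,\qquad \widehat u=\frac1n\sum_iy_i\psi(x_i),$$

$$\Sigma=\sum_z\pi_zm_{\bar z}m_{\bar z}^\top,\qquad u=\sum_z\pi_zf_*(z)m_{\bar z}.$$

Given the sampled templates and substitutions, two summands of $\widehat\Sigma$, or of $\widehat u$, are independent unless their substitutions overlap. An overlap has probability at most $|\mathcal W|/\rho$. Each summand has bounded conditional second moment, and its conditional mean depends only on its template. Since the templates are independent, both averages have total variance at most $C(1/n+1/\rho)$.

By items 1 and 3, their means differ from $\Sigma$ and $u$ by at most $C\sqrt{\log d/d}$. Here we use $\|\operatorname{Cov}_g(\psi)\|_F\le C/\sqrt d$. By Markov's inequality, with probability at least $1-\delta/2$,

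$$\|\widehat\Sigma-\Sigma\|_F+\|\widehat u-u\|\le\omega:=C\sqrt{\frac1\delta\Big(\frac1n+\frac1\rho+\frac{\log d}{d}\Big)}.$$

The hypotheses of the theorem ensure $\omega\le1$. Choose the constant $\eta$ so that $\eta(\|\Sigma\|_{op}+1)\le1$, using item 2.

Put $w=a/\sqrt d$. Then $f=\langle w,\psi\rangle$, and gradient descent reads

$$w_{t+1}=(I-\eta\widehat\Sigma)w_t+\eta\widehat u.$$

The task is visible, so $f_*(z)=f_*(\bar z)$. By item 2, there is $w_*$ in the span of the $m_{\bar z}$ with $\|w_*\|\le C$ and $\langle w_*,m_{\bar z}\rangle=f_*(z)$ for all $z$. Thus $u=\Sigma w_*$.

On this span, the eigenvalues of $\Sigma$ are bounded below by a positive constant. So the iterates $\bar w_t$ for $(\Sigma,u)$, started at zero, satisfy $\|\bar w_t-w_*\|\le Ce^{-ct}$. Subtracting the two recursions and using $\|I-\eta\widehat\Sigma\|_{op}\le1$ gives $\|w_T-\bar w_T\|\le CT\omega$. By items 1 and 3,

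$$\sqrt{\operatorname{err}}\le C\|w_T-w_*\|+C\sqrt{\log d/d}\le Ce^{-cT}+CT\omega.$$

This is at most $\sqrt\epsilon$ under the stated conditions on $T,n,\rho$ and $d$. The same estimates give $\|a\|=\sqrt d\,\|w_T\|=O(\sqrt d)$. ∎

## C An invisible task learned in $d$ steps

Consider the task $\alpha\alpha\mapsto+1$, $\alpha\beta\mapsto-1$, with equal probabilities, and the network

$$f(x)=\frac1d\sum_{i=1}^d\big|(W_1E_{x_1}+W_2E_{x_2})_i\big|.$$

Its two positions are not joined, so the task is invisible.

**Proposition C.1.** *Train $W_1,W_2$ for $d$ steps of gradient descent, with step size one, on the population loss $-\mathbb E[yf(x)]$ over fresh instances. With probability tending to one, the operator norms stay bounded, and the final mean outputs on the two templates differ by at least $0.08$. An affine rescaling of the output with bounded coefficients then has error $O(1/d)$.*

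*Proof.* Let $p_i$ and $q_i$ be the rows of $(W_1+W_2)/\sqrt2$ and $(W_1-W_2)/\sqrt2$. This change of variables is orthogonal. With $c_0=\sqrt{2/\pi}$, the difference between the mean outputs is

$$J=\frac{c_0}{d}\sum_i\Big(\sqrt2\,\|p_i\|-\sqrt{\|p_i\|^2+\|q_i\|^2}\Big),$$

and the loss is $-J/2$.

With probability tending to one, all these rows initially have norm $1+o(1)$, and both matrices have operator norm at most 3. Each step preserves the direction of $p_i$ and increases its norm by an amount in

$$\Big[\frac{c_0(\sqrt2-1)}{2d},\ \frac{c_0\sqrt2}{2d}\Big]\subset\Big[\frac{0.165}{d},\ \frac{0.565}{d}\Big].$$

It also multiplies $q_i$ by a factor in $[0,1]$. Over $d$ steps, each row is rescaled by a factor at most 2, so the operator norms stay bounded.

At the end, $\|p_i\|\ge1.16$ and $\|q_i\|\le1+o(1)$. Each summand of $J$ increases with $\|p_i\|$ and decreases with $\|q_i\|$. Hence

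$$J\ge c_0\big(1.16\sqrt2-\sqrt{1.16^2+1}\big)-o(1)>0.08.$$

By (F1), the output has variance $O(1/d)$ on each template. The affine map sending the two means to $\pm1$ gives the last claim. ∎
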